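# Sharp Interpolation Threshold for Neural Networks with Vector Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many hidden neurons does a two-layer network need to map $n$ inputs in $\mathbb R^d$ exactly to $n$ prescribed labels in $\mathbb R^M$? Counting parameters shows that about $nM/(d+M)$ are necessary. The known sufficient widths are twice that number, or $n$. For $d=M$, the shape of a transformer's feed-forward block, both give one neuron per sample. We prove that the parameter count is asymptotically correct as $\min(d,M)\to\infty$. For sigmoid-type activations we determine the least width, up to a factor $1+o(1)$, at every sample size. For ReLU, leaky ReLU, GELU and their relatives we do so when $n\gg d+M$. Both results hold for arbitrary labels. For generic labels, the construction also attains the parameter count of ReLU residual networks of any depth.

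**Keywords:** memory capacity · interpolation threshold · vector outputs

## 1 Introduction

Fitting $n$ labels in $\mathbb R^M$ means solving $nM$ real equations, so a network needs at least $nM$ parameters. Empirical work on double descent places the interpolation threshold at this count (Belkin et al., 2019). But a real nonlinear system with enough unknowns may have no solution, and a Jacobian of full rank guarantees only an open set of attainable labels.

The usual way to reach all labels is to subtract two copies of a network, which doubles the width. For two-layer networks, Elisseeff and Paugam-Moisy (1997) showed that about $nM/(d+M)$ neurons are necessary and about twice as many are sufficient. To our knowledge, this gap has remained open. We close it in high dimension.

**Theorem 1.1 (Informal theorem).** *Let $d$ and $M$ be large and $n\gg d+M$. For ReLU, sigmoid and the related activations listed below, a two-layer network with $(1+o(1))\,nM$ parameters fits arbitrary labels in $\mathbb R^M$ on $n$ generic inputs in $\mathbb R^d$.*

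In particular, a block $\mathbb R^d\to\mathbb R^m\to\mathbb R^d$ stores asymptotically two input–output pairs per hidden neuron, and no more.

The proof turns interpolation into matrix factorization. A cluster of $K+1$ nearly equal neurons computes an affine map of rank $K$, multiplied by a gate. For $1\ll K\ll\min(d,M)$, this wastes almost none of the cluster's parameters. With suitable gates, each cluster contributes a low-rank matrix supported on about $d$ rows of the label matrix. We show that label matrices split into such pieces at the rate predicted by counting.

**Scope.** We use only the limiting slopes of the activation and, if they vanish, one point of nonzero slope. This covers ReLU, leaky ReLU, softplus, ELU, GELU, SiLU, Mish, sigmoid, tanh, arctan and hard tanh. The results concern existence. We do not bound the weights or claim that gradient descent finds them.

### 1.1 Comparison with Previous Works

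Table 1 lists sufficient widths. Results for scalar labels are applied to each output coordinate separately.

*Table 1. Width needed to fit $n\gg d+M$ samples. The last column gives the leading term for large $d=M$.*

| Work | Activation | Labels | Width | $d=M$ |
|---|---|---|---|---|
| Baum (1988) | threshold | binary | $M\lceil n/d\rceil$ | $n$ |
| Elisseeff and Paugam-Moisy (1997) | sigmoid-type | real | $2M\lceil n/(d+M)\rceil$ | $n$ |
| Pinkus (1999) | non-polynomial | real | $n$ | $n$ |
| Bubeck et al. (2020) | ReLU | real | $4M\lceil n/d\rceil$ | $4n$ |
| Zhang et al. (2021); Madden and Thrampoulidis (2024) | analytic, non-polynomial | real | $2M\lceil n/d\rceil$ | $2n$ |
| This paper | ReLU-type, sigmoid-type | real | $(1+o(1))\,nM/(d+M)$ | $n/2$ |

Yun et al. (2019) and Madden (2024) treat vector labels with two or more hidden layers, up to constant factors.

Several ingredients come from earlier work. Baum (1988) isolated inputs by hyperplanes through $d$ of them. Bubeck et al. (2020) obtained a gated linear function from two neurons, and Fiat et al. (2019) studied gated linear models directly. Lemma 3.2 constructs a minimal-span basis in the sense of coding theory (Kschischang and Sorokine, 1995). Generic rank arguments like the one ending Lemma 3.3 appear in Zhang et al. (2021) and Madden and Thrampoulidis (2024).

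**Why vector outputs?** The problem does not reduce to the scalar one. Separate subnetworks for the output coordinates need at least $nM/(d+2)$ neurons, however well each is built. For $d=M$ this is again about $n$, so reaching $n/2$ requires the outputs to share neurons.

The case $d=M$ is also the one in which feed-forward blocks act as key–value memories (Geva et al., 2021). Nichani et al. (2025) and Giorlandino et al. (2026) study such memories when the correct value only has to receive the highest score. We ask for the value itself.

Our **main contributions** are the following.

- For sigmoid-type activations, we find the asymptotically least width at every sample size, for all labels and all inputs in general position.
- For ReLU-type activations, we attain the parameter count for all labels when $n\gg d+M$. For generic labels we attain it already near each multiple of $d+M$.
- We extend the last result to ReLU residual networks of any depth.

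## 2 Setup and Preliminaries

A network of width $m$ is a function
$$f(x)=\sum_{j=1}^m a_j\,\sigma(w_j\cdot x+b_j),\qquad w_j\in\mathbb R^d,\quad b_j\in\mathbb R,\quad a_j\in\mathbb R^M .$$
It *fits* $Y\in\mathbb R^{n\times M}$ on the inputs $x_1,\dots,x_n$ if $f(x_i)$ is the $i$-th row of $Y$ for every $i$.

Put $D=d+1$ and $\mu=\min(d,M)$. Let $\tilde X\in\mathbb R^{n\times D}$ have rows $\tilde x_i=(x_i,1)$. The inputs are in *general position* if any $D$ or fewer of these rows are linearly independent. *Generic* means outside the zero set of some nonzero polynomial. A map *attains $Y$ regularly* if $Y$ has a preimage at which the derivative is surjective. Constants in $O(\cdot)$ are absolute.

Throughout, $\sigma$ is nonconstant, locally Lipschitz and $C^1$ outside a finite set, and the limits
$$\alpha_\pm=\lim_{z\to\pm\infty}\sigma'(z)$$
exist and are finite. We call $\sigma$ a *rectifier* if $\alpha_-=0\ne\alpha_+$, and *saturating* if $\alpha_-=\alpha_+=0$. ReLU, softplus, ELU, GELU, SiLU and Mish are rectifiers. Sigmoid, tanh, arctan and hard tanh are saturating. Leaky ReLU has $0\neq\alpha_-\ne\alpha_+$.

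**Lemma 2.1 (Necessary width).** *If networks of width $m$ fit a set of labels of positive measure, then*
$$m\ge\max\Big\{\min(n,M),\ \frac{nM}{d+M+1}\Big\}.$$

*Proof.* Every fitted matrix has rank at most $m$, which gives the first bound. The fitted matrices form a locally Lipschitz image of $\mathbb R^{m(d+M+1)}$. Such an image is null in $\mathbb R^{nM}$ if $m(d+M+1)<nM$. ∎

Let $h$ be an affine function on $\mathbb R^d$, and let $\sigma$ be $C^1$ near $\beta$. The associated *gate* $g\in\mathbb R^n$ is
$$g_i=\begin{cases}\alpha_+& h(x_i)>0,\\ \sigma'(\beta)&h(x_i)=0,\\ \alpha_-&h(x_i)<0.\end{cases}$$
A *unit of rank $k$* with gate $g$ is the map
$$(V,A)\mapsto \operatorname{diag}(g)\,\tilde XVA,\qquad V\in\mathbb R^{D\times k},\quad A\in\mathbb R^{k\times M}.$$

**Lemma 2.2 (From units to neurons).** *Let $\Psi$ be a sum of units of ranks $k_1,\dots,k_B$, with independent parameters. If $\Psi$ attains $Y$ regularly, then a network of width $\sum_b(k_b+1)$ fits $Y$.*

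*Proof.* In a unit of rank $k$, let $v_j$ be the columns of $V$ and $a_j$ the rows of $A$. Replace the unit by
$$x\mapsto\sum_{j=1}^k\lambda\Big[\sigma\big(\lambda h(x)+\beta+\tilde x\cdot v_j/\lambda\big)-\sigma\big(\lambda h(x)+\beta\big)\Big]a_j. \tag{1}$$
This uses $k+1$ neurons, because the subtracted neuron is shared.

At $x_i$, the coefficient of $a_j$ vanishes when $v_j=0$. Its gradient in $v_j$ is
$$\sigma'\big(\lambda h(x_i)+\beta+\tilde x_i\cdot v_j/\lambda\big)\,\tilde x_i,$$
which tends to $g_i\tilde x_i$ uniformly on compact sets as $\lambda\to\infty$. Hence the output matrix $\Psi_\lambda$ of the resulting network tends to $\Psi$ in $C^1$ on compact sets.

Let $\eta_0$ be a regular preimage of $Y$. Restrict to an affine subspace through $\eta_0$ on which the derivative $J=\Psi'(\eta_0)$ is invertible. Choose $\rho>0$ such that $\|I-J^{-1}\Psi'\|\le1/4$ on the closed ball of radius $\rho$ about $\eta_0$. For large $\lambda$, we have $\|I-J^{-1}\Psi_\lambda'\|\le1/2$ on this ball and $\|J^{-1}(\Psi_\lambda(\eta_0)-Y)\|\le\rho/2$. Then
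$$\eta\mapsto\eta-J^{-1}(\Psi_\lambda(\eta)-Y)$$
is a contraction of the ball into itself. Its fixed point satisfies $\Psi_\lambda(\eta)=Y$. ∎

## 3 Main Result

**Theorem 3.1 (Sufficient width).** *There is an absolute constant $C$ for which the following hold.*

*(a) Let $\sigma$ be a rectifier, let the inputs be in general position, and let $K$ be an integer with $1\le K\le\mu$. Generic labels can be fitted with width*
$$\Big(M+\Big\lceil\frac MK\Big\rceil\Big)\Big\lceil\frac{n}{d+M+1-K}\Big\rceil .$$

*(b) Let $\alpha_-\ne\alpha_+$ and $\mu\ge C$, and let the inputs be generic. All labels can be fitted with width at most*
$$\big(1+C\mu^{-1/2}\big)\frac{nM}{d+M}+CM .$$

*(c) Let $\sigma$ be saturating and $\mu\ge C$, and let the inputs be in general position. All labels can be fitted with width at most*
$$\big(1+C\mu^{-1/3}\big)\max\Big\{M,\frac{nM}{d+M}\Big\}.$$

*Proof.* We use Lemmas 3.2–3.4, which are proved below and do not involve $\sigma$.

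We may always increase $n$ by adding samples. General position can be preserved. So can genericity, since a nonzero polynomial stays nonzero when the added variables are fixed suitably.

**Part (a).** Put $N=M+D-K$ and assume $n=sN$. Choose a linear function $t$ with distinct values on the inputs, and order them so that $t(x_1)<\dots<t(x_n)$. Let $\chi_j\in\mathbb R^n$ be the indicator of $\{j,\dots,n\}$. Thresholding $t$ shows that $\alpha_+\chi_j$ is a gate.

We first change coordinates in $\mathbb R^n$ so that these gates become local. For $i>D$, general position gives coefficients with $\tilde x_i=\sum_{l=1}^D\gamma_{il}\tilde x_{i-l}$. Define a lower triangular matrix $\Delta$ with unit diagonal by
$$(\Delta y)_i=y_i\quad(i\le D),\qquad (\Delta y)_i=y_i-\sum_{l=1}^D\gamma_{il}\,y_{i-l}\quad(i>D).$$
For $j+D-1\le n$, we claim that
$$\{\Delta\operatorname{diag}(\chi_j)\tilde Xv:\ v\in\mathbb R^D\}=\{z\in\mathbb R^n:\ \operatorname{supp}z\subset\{j,\dots,j+D-1\}\}. \tag{2}$$
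Let $y=\operatorname{diag}(\chi_j)\tilde Xv$. Then $(\Delta y)_i=0$ for $i<j$ by triangularity, and for $i\ge j+D$ by the choice of $\gamma_{il}$. On the remaining $D$ indices, $y$ takes arbitrary values by general position, and $\Delta$ acts on these values by an invertible triangular matrix. This proves (2).

Split $[n]$ into $s$ consecutive blocks of length $N$. Split $[M]$ into $\lceil M/K\rceil$ intervals
$$J_b=\{(b-1)K+1,\dots,\min(bK,M)\}.$$
In each block, and for each $b$, place a term $\operatorname{diag}(\chi_j)\tilde XVA$ of rank $|J_b|$ whose step $j$ is at position
$$j_b=\min\{(b-1)K,\ M-K\}+1$$
of that block. Let $\Psi_0$ be the sum of all these terms. For $l\in J_b$ we have $j_b\le l\le j_b+K-1$, and therefore
$$\{l,\dots,l+N-M\}\subset\{j_b,\dots,j_b+D-1\}\subset[N]. \tag{3}$$

By (2), the blocks of $\Delta\Psi_0$ depend on disjoint sets of parameters. After a linear change of parameters, each block is the map $(\Phi,A)\mapsto\Phi A$. Here $A\in\mathbb R^{M\times M}$, and for $l\in J_b$, column $l$ of $\Phi\in\mathbb R^{N\times M}$ is an arbitrary vector supported in the middle set of (3). Lemma 3.2 thus gives a nonzero polynomial $q$ on $\mathbb R^{N\times M}$ such that
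$$\Psi_0\text{ attains }Y\text{ regularly whenever } q\big((\Delta Y)_{\mathcal B}\big)\ne0\text{ for every block }\mathcal B. \tag{4}$$
Since $\Delta$ is invertible, this condition holds for generic $Y$. Lemma 2.2 gives a network of width $s(M+\lceil M/K\rceil)$.

**Part (b).** If $M>d^{3/2}$, then $n\le(1+d^{-1/2})\,nM/(d+M)$, and Theorem A.1 suffices. So assume $M\le d^{3/2}$.

Take $K=\lfloor\sqrt\mu\rfloor$ and $s=\lceil n/N\rceil$, and pad the data to $sN$ samples. Statement (4) does not depend on $\sigma$. We will subtract from $Y$ a matrix $Z$ that costs few neurons and makes (4) applicable.

Extend each block $\mathcal B$ by the $D$ indices preceding it, if there are any, and call the result $I_{\mathcal B}$. Put
$$R=4+\lceil 2M/D\rceil,\qquad k=\lfloor d/2\rfloor,\qquad G=\lfloor k/R\rfloor .$$
Then $|I_{\mathcal B}|\le M+2D\le RD/2$. Also $R\le5+2\sqrt d$, so $G\ge\sqrt d/8$ for large $d$.

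Group the blocks into $\lceil s/G\rceil$ families of at most $G$ blocks, and apply Lemma 3.3 to each family. This gives $R\lceil s/G\rceil$ sign vectors $\varepsilon_\rho$ of affine functions such that the linear space
$$\mathcal L=\Big\{\sum_\rho\operatorname{diag}(\varepsilon_\rho)\tilde XL_\rho:\ L_\rho\in\mathbb R^{D\times M}\Big\}$$
restricts onto $\mathbb R^{I_{\mathcal B}\times M}$ for every $\mathcal B$.

The matrix $(\Delta Z)_{\mathcal B}$ depends only on the rows of $Z$ in $I_{\mathcal B}$, and does so surjectively. Hence, for each block, $Z\mapsto q\big((\Delta(Y-Z))_{\mathcal B}\big)$ is a nonzero polynomial on $\mathcal L$. Fix $Z\in\mathcal L$ at which none of these finitely many polynomials vanishes. By (4), $\Psi_0+Z$ attains $Y$ regularly.

Since $\alpha_-\neq\alpha_+$, every $\chi_j$ and every $\varepsilon_\rho$ is a linear combination of a gate and the all-ones vector. A nonzero multiple of the all-ones vector is itself a gate. So $\Psi_0+Z$ is a polynomial reparametrization of a sum of units consisting of:

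- one unit for each term of $\Psi_0$, of the same rank;
- one unit of rank $\min(D,M)$ for each $\varepsilon_\rho$;
- one unit of rank $\min(D,M)$ that collects the all-ones terms.

In the last two kinds, one factor is the identity and the other is a $D\times M$ matrix. By the chain rule, this sum of units attains $Y$ regularly. Lemma 2.2 gives width at most
$$s\big(M+\lceil M/K\rceil\big)+(\mu+2)\big(1+R\lceil s/G\rceil\big).$$
As $R\mu\le7M$, this is at most $sM(1+O(\mu^{-1/2}))+O(M)$. The claim follows from $s\le n/N+1$ and $N\ge(d+M)(1-\mu^{-1/2})$.

**Part (c).** Choose $\beta$ such that $\sigma$ is $C^1$ near $\beta$ and $\sigma'(\beta)\ne0$. For any $S\subset[n]$ with $|S|\le d$, general position gives an affine function that vanishes at exactly the inputs in $S$. Thus $\sigma'(\beta)\mathbf 1_S$ is a gate. The rows $\tilde x_i$ with $i\in S$ are independent, so $V\mapsto\operatorname{diag}(\mathbf 1_S)\tilde XV$ maps onto the matrices supported on the rows $S$.

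Take positive integers $K,u$ with $(u+1)K\le d$, and put
$$p=\Big\lceil\frac{M}{uK}\Big\rceil,\qquad M'=puK,\qquad U=\max\Big\{u,\Big\lceil\frac{un}{d+M-(u+1)K}\Big\rceil\Big\}.$$
Since $pK\ge M/u$, the number
$$n'=pUK+\big\lfloor U(d-(u+1)K)/u\big\rfloor$$
is at least $n$. It is also at least $M'$. Pad the data to $n'$ samples.

Choose $Y'\in\mathbb R^{n'\times M'}$ of rank $M'$ whose column space contains that of $Y$, and write $Y=Y'Q$. By Lemma 3.4, a sum of $pU$ units of rank $K$ attains $Y'$ regularly. By Lemma 2.2, $Y'$ is fitted with width
$$pU(K+1). \tag{5}$$
Multiplying the output weights by $Q$ gives a network of the same width that fits $Y$.

Now take $K=u=\lfloor\mu^{1/3}\rfloor$, which is admissible for $\mu\ge8$. Each of the ratios
$$\frac{puK}{M},\qquad\frac{K+1}{K},\qquad\frac{U}{u\max\{1,\,n/(d+M)\}}$$
is at most $1+O(\mu^{-1/3})$. Multiplying them gives the stated bound on (5). ∎

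**Corollary 3.1.1 (The least width).** *Let $m^*$ be the least width at which all labels can be fitted on generic inputs, and let $\mu\to\infty$. If $\sigma$ is saturating, then uniformly in $n$,*
$$m^*=\begin{cases}n,& n\le M,\\ (1+o(1))\,M,& M\le n\le d+M,\\ (1+o(1))\,nM/(d+M),& n\ge d+M.\end{cases}$$
*If $\alpha_-\ne\alpha_+$, the last formula holds provided that $n/(d+M)\to\infty$.*

*Proof.* Combine Lemma 2.1 with Theorems 3.1 and A.1. ∎

The middle range is a plateau: once the width slightly exceeds $M$, the next $d$ samples cost almost no further neurons.

It remains to prove the three lemmas.

**Lemma 3.2 (Banded factorization).** *Let $N=M+r$ with $r\geq1$, and let $\{l,\dots,l+r\}\subset W_l\subset[N]$ for $l\in[M]$. Let $T(\Phi,A)=\Phi A$, where $A\in\mathbb R^{M\times M}$ and column $l$ of $\Phi\in\mathbb R^{N\times M}$ is supported in $W_l$. There is a nonzero polynomial $q$ such that $T$ attains $Z$ regularly whenever $q(Z)\ne0$.*

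*Proof.* Exactly $M-1$ rows of $Z$ have indices outside $\{l,\dots,l+r\}$. Let $c_l\in\mathbb R^M$ be the vector of their signed maximal minors. It is orthogonal to these rows, so $Zc_l$ is supported in $W_l$. Put $H=(c_1,\dots,c_M)$ and $q_1(Z)=\det H$. If $q_1(Z)\ne0$, then $Z=T(ZH,H^{-1})$.

To see that the polynomial $q_1$ is nonzero, let row $i$ of $Z$ be $e_i+e_{i-r}$, where $e_j=0$ for $j\notin[M]$. By triangularity, the rows $i<l$ span $\langle e_1,\dots,e_{l-1}\rangle$, and the rows $i>l+r$ span $\langle e_{l+1},\dots,e_M\rangle$. So $c_l$ is a nonzero multiple of $e_l$, and $q_1(Z)\ne0$.

By Theorem A.2, some nonzero polynomial $q_2$ vanishes at all critical values of $T$. Take $q=q_1q_2$. ∎

**Lemma 3.3 (A few hyperplanes serve many blocks).** *Let the inputs be generic and $k=\lfloor d/2\rfloor$. Let $I_1,\dots,I_G\subset[n]$ have size at most $RD/2$, where $GR\le k$. There are $R$ affine functions, nonzero at every input, whose sign vectors $\varepsilon_1,\dots,\varepsilon_R$ have the following property. For each $g\in[G]$, the vectors*
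$$(\varepsilon_1(i),\dots,\varepsilon_R(i))\otimes\tilde x_i,\qquad i\in I_g, \tag{6}$$
*are linearly independent.*

*Proof.* We first choose the signs so that
$$\Big|\sum_{i\in I_g}\varepsilon_\rho(i)\varepsilon_{\rho'}(i)\Big|\le k\qquad\text{for all }g\text{ and all }\rho'<\rho. \tag{7}$$
Identify the sphere $S^k$ with the unit-norm affine functions of the first $k$ coordinates. Generically, no such function vanishes at $k+1$ inputs. By compactness, there is $\delta>0$ such that every $h\in S^k$ satisfies $|h(x_i)|\le\delta$ for at most $k$ indices.

Let $\psi(z)=\max(-1,\min(1,z/\delta))$. Given $\varepsilon_1,\dots,\varepsilon_{\rho-1}$, consider
$$h\mapsto\Big(\sum_{i\in I_g}\psi(h(x_i))\,\varepsilon_{\rho'}(i)\Big)_{g\in[G],\ \rho'<\rho}.$$
This map is continuous and odd, and it has at most $k$ components. By Theorem A.3 it has a zero $h$. Let $\varepsilon_\rho$ be the sign vector of $h$ plus a sufficiently small positive constant. It differs from $(\psi(h(x_i)))_i$ in at most $k$ entries, and by at most $1$ in each. This proves (7).

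For $I\subset I_g$, let $E_I$ be the $|I|\times R$ matrix $(\varepsilon_\rho(i))$. Bounding the row sums of the Gram matrix by (7) gives
$$\|E_I\|_{\rm op}^2\le\|E_{I_g}\|_{\rm op}^2\le|I_g|+Rk\le RD.$$
Therefore $R|I|=\|E_I\|_F^2\le RD\operatorname{rank}E_I$. By Theorem A.4, $I_g$ splits into $D$ parts, on each of which the rows of $E_{I_g}$ are independent.

Now hold any sign matrix with such a partition fixed, and let the inputs vary. If all inputs in the $j$-th part are placed at the $j$-th vertex of a nondegenerate simplex in $\mathbb R^d$, the vectors (6) are independent. So one of their maximal minors is a nonzero polynomial in the inputs. There are finitely many index sets and sign matrices, so generic inputs avoid the zeros of all these polynomials at once. In particular, they do so for the signs chosen above. ∎

**Lemma 3.4 (Sparse factorization of every full-rank matrix).** *Let $K,p,u,U$ be positive integers with $u\le U$ and $(u+1)K\le d$. Put*
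$$M'=puK,\qquad r=\lfloor U(d-(u+1)K)/u\rfloor,\qquad n'=pUK+r.$$
*For every $Y'\in\mathbb R^{n'\times M'}$ of rank $M'$, there are sets $S_{ab}\subset[n']$ of size at most $d$, for $a\in[p]$ and $b\in[U]$, such that*
$$T(\Phi,A)=\sum_{a,b}\Phi_{ab}A_{ab}$$
*attains $Y'$ regularly. Here $A_{ab}\in\mathbb R^{K\times M'}$, and $\Phi_{ab}\in\mathbb R^{n'\times K}$ is supported on the rows $S_{ab}$.*

*Proof.* The claim is invariant under right multiplication by an invertible matrix. So assume that $M'$ rows of $Y'$, the *anchors*, form the identity matrix. Let $Y^\circ$ agree with $Y'$ on the anchors and vanish elsewhere. We attain $Y^\circ$ regularly and then rescale rows.

*The supports.* Split the anchors into sets $P_{ab}$ of size $K$, for $a\in[p]$ and $b\in[u]$. Let $E_{ab}\in\mathbb R^{K\times M'}$ be the corresponding rows of the identity. Split the other rows into sets $P_{ab}$ of size $K$, for $a\in[p]$ and $u<b\le U$, and $r$ *free* rows.

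Assign to the $i$-th free row the $u$ distinct indices $(i-1)u+1,\dots,iu$, read modulo $U$. Each $b\in[U]$ is assigned to at most $\lceil ru/U\rceil\le d-(u+1)K$ free rows. Let $S_{ab}$ consist of these free rows and the sets $P_{ab'}$ with $b\le b'\le\min(b+u,U)$. Then $|S_{ab}|\le d$.

*A preimage of $Y^\circ$.* Choose $\omega_1,\dots,\omega_U\in\mathbb R^u$ such that any $u$ of them are independent and the first $u$ are the standard basis. Points on the moment curve, after a change of basis, have this property. For $b'>u$, write
$$\omega_{b'}=\sum_{b=b'-u}^{b'-1}\kappa_{b'b}\,\omega_b .$$
Set $A_{ab}=\sum_{j=1}^u(\omega_b)_jE_{aj}$. Let $\Phi_{ab}$ equal $I_K$ on $P_{ab}$, equal $-\kappa_{b'b}I_K$ on $P_{ab'}$ whenever $\max(b,u)<b'\le\min(b+u,U)$, and vanish elsewhere.

On $P_{ab}$ with $b\le u$, the matrix $T(\Phi,A)$ equals $E_{ab}$. On $P_{ab'}$ with $b'>u$, it equals $A_{ab'}-\sum_b\kappa_{b'b}A_{ab}=0$. It vanishes on the free rows. Hence $T(\Phi,A)=Y^\circ$.

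*Regularity.* On the non-free rows, the $\Phi_{ab}$ together form a square block triangular matrix with identity diagonal blocks. On the free rows they vanish. Varying $A$ therefore produces every variation supported on the non-free rows.

Varying $\Phi$ in one free row changes only that row of the output. It produces any combination of the rows of the $A_{ab}$, with $a\in[p]$ and $b$ assigned to that row. These span $\mathbb R^{M'}$, because the $u$ assigned vectors $\omega_b$ are independent. So the derivative of $T$ is surjective.

*Rescaling.* By the submersion theorem, $T$ attains every matrix near $Y^\circ$ regularly. Let $\Lambda_\tau$ be diagonal, with entry $1$ on the anchors and $\tau$ elsewhere. As $\tau\to0$ we have $\Lambda_\tau Y'\to Y^\circ$, so $\Lambda_\tau Y'$ is attained regularly for some $\tau>0$. The substitution $\Phi_{ab}\mapsto\Lambda_\tau^{-1}\Phi_{ab}$ preserves the supports and multiplies $T$ by $\Lambda_\tau^{-1}$. Hence $Y'$ is attained regularly. ∎

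*Remark.* For ReLU, formula (1) equals its limit for all large $\lambda$ on any finite set where $h\ne0$. Part (a) then needs no fixed-point argument. Its weights are found by sorting and solving linear systems, in polynomially many arithmetic operations.

**Corollary 3.4.1 (Specific architectures).** *Let the inputs be in general position and the labels generic, and let $s\ge1$ be an integer.*

1. *(Feed-forward block.) Let $M=d$ and let $\sigma$ be a rectifier. A block $x\mapsto f(x)$ or $x\mapsto x+f(x)$ of width $sd\,(1+O(d^{-1/2}))$ fits $s(2d+1-\lfloor\sqrt d\rfloor)$ samples.*
2. *(Deep ResNet.) Let $x^{\ell}=x^{\ell-1}+f_\ell(x^{\ell-1})$ in $\mathbb R^d$ for $\ell\in[L]$, where $d\geq2$ and each $f_\ell$ is a two-layer ReLU network. The output is the last $M=d-1$ coordinates of $x^L$. Suppose that the inputs have distinct first coordinates, and put $K=\lfloor\sqrt M\rfloor$. Layers of width $s(M+\lceil M/K\rceil)$ fit $n=Ls(2d-K)$ samples.*

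*In both cases the number of parameters is $(1+O(d^{-1/2}))\,nM$, and at least $nM$ are necessary.*

*Proof.* The first claim is Theorem 3.1(a) with $K=\lfloor\sqrt d\rfloor$. A skip connection only translates the labels.

For the second, write $x_i=(t_i,z_i)$ with $t_i\in\mathbb R$. Apply the construction of part (a) to the labels $y_i-z_i$, ordering the inputs by $t_i$. This gives $Ls$ blocks of length $N=2d-K$. Assign them in order to the layers, $s$ to each. No layer changes the first coordinate, so every layer can compute its gates.

We show by induction that each layer can also compute the affine parts of its units. The first layer reads the inputs directly. After $\ell$ layers, every input $x_i$ that lies beyond all thresholds used so far has moved to $\Theta_\ell(x_i)$, for a single affine map $\Theta_\ell$.

The last step in a block is at position $N-D+1$. So the last $D$ inputs of block $\ell s$ lie beyond all these thresholds, and no later unit acts on them. Hence $\Theta_\ell(x_i)=(t_i,y_i)$ for those $D$ inputs. For generic labels these images are affinely independent, so $\Theta_\ell$ is invertible.

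The units of layer $\ell+1$ act only on inputs beyond all earlier thresholds. They can therefore read $\Theta_\ell^{-1}(x^\ell)$ in place of $x$, which leaves their ranks unchanged. By the remark, each unit of rank $k$ is computed exactly by $k+1$ ReLU neurons. This completes the induction.

Each neuron has $2d+1$ parameters, which gives the stated count. Necessity follows from the dimension argument in Lemma 2.1. ∎

## 4 Numerical Illustration

We ran no experiments. Table 2 evaluates the proved bounds for $d=M$ at width $m=4(d+\sqrt d)$, close to the expansion factor $4$ that is common in transformers. The saturating column uses (5) with $K=\sqrt d$, $u=1$ and $U=4$. The rectifier column uses Theorem 3.1(a) with $K=\sqrt d$. The upper bound is Lemma 2.1.

*Table 2. Number of samples that can be fitted exactly.*

| $d=M$ | Earlier guarantee ($n=m$) | Saturating, all labels | Rectifier, generic labels | Upper bound |
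|---|---|---|---|---|
| 64 | 288 | 448 | 484 | 580 |
| 256 | 1,088 | 1,920 | 1,988 | 2,180 |
| 1,024 | 4,224 | 7,936 | 8,068 | 8,452 |
| 4,096 | 16,640 | 32,256 | 32,516 | 33,284 |

## 5 Conclusion and Future Directions

When the input and output dimensions are large, two-layer networks interpolate at the parameter count, and the factor two in earlier constructions can be removed. For saturating activations, this determines the least width asymptotically at every sample size.

The result for rectifiers is less complete. With arbitrary labels, the additive term $CM$ matters when $n$ is comparable to $d+M$. With generic labels, the bound in that range is sharp near integer multiples of $d+M$, and we do not know the least width between them. Our estimates are also not sharp when $\min(d,M)$ stays bounded.

Two further questions seem natural. The first is whether the same widths suffice with polynomially bounded weights on random data. The second is whether gated blocks such as SwiGLU, which have $3d$ weights per hidden unit, store three pairs per unit.

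## A Auxiliary Results

**Theorem A.1.** *If $\sigma$ is continuous and not a polynomial, then width $n$ suffices to fit all labels in $\mathbb R^M$ on any $n$ distinct inputs.*

*Proof.* The case $M=1$ is Theorem 5.1 of Pinkus (1999). It implies that the vectors $(\sigma(w\cdot x_i+b))_{i\in[n]}$ span $\mathbb R^n$. Choose $n$ neurons that form a basis, and solve for the output weights. ∎

**Theorem A.2 (Semialgebraic Sard theorem).** *The critical values of a polynomial map $\mathbb R^a\to\mathbb R^b$ lie in the zero set of a nonzero polynomial on $\mathbb R^b$.*

*Proof.* See Bochnak et al. (1998), Sections 2.8 and 9.6. ∎

**Theorem A.3 (Borsuk–Ulam).** *Every continuous odd map $S^k\to\mathbb R^k$ has a zero.*

*Proof.* See Matoušek (2003). ∎

**Theorem A.4 (Rado–Horn).** *A finite family of vectors can be partitioned into $D$ linearly independent subfamilies, some possibly empty, if and only if every subfamily $I$ satisfies $|I|\le D\dim\operatorname{span}I$.*

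*Proof.* See Horn (1955) and Rado (1962). ∎
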